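\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}

\title{A Complete Characterization of Deterministic Strategy-Proof Mechanisms
with Bounded Ratio for the Two-Facility Game on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complete Characterization for the Two-Facility Game on a Line}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two facilities are to be placed on a line for $n$ agents, each of whom uses the
nearer one. A mechanism without money is called nice if it is deterministic and
strategy-proof and has a bounded approximation ratio for social cost. Fotakis and
Tzamos, and later Lu, Luo and Zhang, found necessary conditions for niceness when
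$n\ge5$. The latter authors asked for conditions that are also sufficient.

We answer this question. For $n\ge4$, a mechanism is nice if and only if it always
serves the two extreme agents, or it serves a dictator and places the other
facility by an elimination procedure with cross-monotone thresholds, of the kind
used in Moulin's cost-sharing mechanisms. We give a construction that generates
all admissible thresholds, and a unique normal form. For $n=3$ there is exactly one
further family. Scale-freeness is not assumed.

It follows that, for $n\ge4$, every nice mechanism is group strategy-proof. For
deterministic strategy-proof mechanisms with a predicted profile and $n\ge6$, we
determine the best consistency at every feasible robustness up to an additive $1$.
The best consistency with bounded robustness is exactly $n/4$ for even $n$ and
$n/4-1/(4(n-4))$ for odd $n$, and it is attained with robustness $n+O(1/n)$.
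\end{abstract}

\section{Introduction}

In the facility game, a planner asks $n$ agents where they live and then decides
where to build public facilities. The planner wants a small social cost, which is
the sum of the distances from the agents to their nearest facilities. An agent cares
only about her own distance, and she may lie to reduce it. No payments are
available, so honesty has to be induced by the choice of locations alone.

This paper concerns two facilities on the real line. Following Fotakis and Tzamos
\cite{FT}, we call a mechanism \emph{nice} if it is deterministic, strategy-proof and
has a bounded approximation ratio. Our aim is to list all nice mechanisms.

\subsection{Characterization of strategy-proof mechanisms}

For one facility, strategy-proof rules are described by Moulin's generalized medians
\cite{Moulin80}. For two facilities and $n\ge5$, Fotakis and Tzamos \cite{FT} proved
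that a nice mechanism either serves the leftmost and rightmost agents or has a
dictator, an agent who always receives a facility. In the second case their theorem
does not say where the other facility goes.

The main theorem of Lu, Luo and Zhang \cite[Theorem 1]{LLZ} restricts that facility:
unless it coincides with the dictator, it is never strictly between the extreme
agents. This condition is necessary but not sufficient. They also exhibited varied
mechanisms with a dictator, and posed the exact description of this family as an open
problem.

Theorem~\ref{thm:main} gives that description. Put the dictator at $0$. An agent at
$z_i>0$ gains from a second facility at $y>0$ exactly when $y<2z_i$. We therefore
think of $y$ as a price and of $2z_i$ as her bid, although no money changes hands.
Each coalition has a price, which depends only on the reports of outsiders and cannot
rise when the coalition grows. Agents whose bids do not exceed the current price are
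eliminated one by one. If some coalition survives, the facility is placed at its
price or at the rightmost report, whichever is larger. The left side is treated in
the same way. We prove that the nice mechanisms with a dictator are exactly these
procedures, subject to a linear bound on prices, to the two sides never both having
survivors, and to a restriction on where an unused facility may be put.

We also remove the assumption $n\ge5$. The same characterization holds for $n=4$, and
Theorem~\ref{thm:three} settles $n=3$. With at most two agents, a mechanism is nice
exactly when it serves everyone. Unlike \cite{LLZ}, we do not restrict attention to
scale-free mechanisms.

\subsection{Mechanism design with prediction}

Suppose that the mechanism also receives a prediction of the profile. Its consistency
is its ratio when the prediction is correct, and its robustness is its ratio for
arbitrary predictions. Xu and Lu \cite{XL} obtained consistency $1+n/2$ and
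robustness $2n-1$ by choosing the dictator in a mechanism of Lu, Sun, Wang and Zhu
\cite{LSWZ}. The ratio of that mechanism is in fact $n-1$ \cite{FT,LLZ}. Lu, Luo and
Zhang \cite{LLZ} showed that bounded robustness forces consistency at least about
$n/4$, leaving a factor of two open.

Theorem~\ref{thm:pred} closes this gap for $n\ge6$. It also shows that almost the whole
trade-off occurs in a window of width two. The best consistency is $n-2$ at
robustness $n-2$, within $1$ of $n/2$ at robustness $n-1$, and within $1$ of $n/4$ at
robustness $n$. The exact optimum is reached at robustness $n+O(1/n)$. The mechanism
behind these bounds uses prices that depend on the size of the coalition.

\subsection{Related works}

Procaccia and Tennenholtz \cite{PT} introduced the approximation framework and proved
that the leftmost-rightmost mechanism has ratio $n-2$. A linear lower bound was given
in \cite{LSWZ}, and the tight bound $n-2$ for $n\ge5$ in \cite{FT}. Randomized
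mechanisms achieve ratio $4$ \cite{LSWZ}, which Ma and Peng \cite{MP} recently improved
to $11/3$.

Once the dictator's location is fixed, one facility remains to be chosen and every agent
has an outside option. Cantala \cite{Cantala} studied public good choice with an
outside option. Qin, Fang and Liu \cite{QFL} studied approximation ratios when one
facility is located in advance.

Several of our tools are borrowed. Elimination with cross-monotone prices comes from
the cost-sharing mechanisms of Moulin \cite{Moulin99} and of Moulin and Shenker
\cite{MS}. Image sets are the option sets of Barber\`a and Peleg \cite{BP}, used for
coalitions as in \cite{LSWZ}. We rely on the three-agent theorem of \cite{FT}, stated
below as Lemma~\ref{lem:FT}. Apart from it and the known bounds of $n-2$, everything
we use is proved here.

\section{Preliminaries}

Fix the set of agents $N=\{1,\dots,n\}$, where $n\ge3$. A mechanism $f$ maps each
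profile $\x\in\R^n$ to an unordered pair $f(\x)$ of possibly equal points. Agent $i$
\emph{pays} the distance from $x_i$ to $f(\x)$, and she is \emph{served} if she pays
$0$. The social cost $\SC(f,\x)$ is the sum of these distances, and $\OPT(\x)$ is its
minimum over all pairs of points. The ratio of $f$ is at most $\rho$ if
$\SC(f,\x)\le\rho\,\OPT(\x)$ for all $\x$. In particular, a mechanism with bounded
ratio serves everyone when at most two locations are occupied.

We write $\x_{-S}$ for the reports outside a set $S$, and
$(y_1{:}N_1,\dots,y_k{:}N_k)$ for the profile in which the members of $N_j$ are at
$y_j$. A \emph{coalition} is a nonempty set of agents.

\begin{definition}
A mechanism is \emph{strategy-proof} if no agent can strictly reduce her true distance
to the facilities by changing her report. It is \emph{group strategy-proof} if no
coalition can change its reports so that all its members strictly reduce their true
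distances.
\end{definition}

An agent $t$ is a \emph{dictator} if $x_t\in f(\x)$ for all $\x$. A mechanism is
\emph{extreme} if $\min\x,\max\x\in f(\x)$ for all $\x$. Thus an extreme mechanism is
the leftmost-rightmost mechanism, except that its second facility is arbitrary when
all reports coincide. Its ratio is $n-2$ \cite{PT}. It is group strategy-proof: a
coalition whose members all gain contains no leftmost or rightmost agent, so it can
only move the facilities outwards.

Assign each agent to her nearest facility in an optimal solution, breaking ties to
the left. We call the two resulting sets the \emph{clusters}. One cluster, possibly
empty, lies strictly to one side of the other. Two agents in the same cluster are at
distance at most $\OPT(\x)$.

When a dictator $t$ is specified, we put $A=N\setminus\{t\}$ and use the
\emph{relative profile} $\z\in\R^A$, where $z_i=x_i-x_t$. For a full or partial relative
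profile, let
\[
R(\z)=\max(\{0\}\cup\{z_i\}_i),\qquad L(\z)=R(-\z),\qquad
\|\z\|=\max\{L(\z),R(\z)\}.
\]

\section{Characterization of Nice Mechanisms for the Two-Facility Game on a Line}

We first define the mechanisms in the characterization. Suppose that each coalition
$S\subseteq A$ has a right price $p_S(\z)\ge0$ and a left price $q_S(\z)\ge0$,
\emph{both depending only on $\z_{-S}$}. Write $p_i$ and $q_i$ when $S=\{i\}$. We call $S$
a \emph{right buyer} at $\z$ if $p_S(\z)<2z_i$ for all $i\in S$, and a \emph{left buyer}
if $q_S(\z)<-2z_i$ for all $i\in S$.

\begin{definition}
The pair $(p,q)$ is a \emph{price system with bound $K$} if the following hold for
every $\z$.
\begin{description}
\item[(P1)] If $S\subseteq T$, then $p_T(\z)\le p_S(\z)$ and $q_T(\z)\le q_S(\z)$.
\item[(P2)] For every $S$, both $p_S(\z)$ and $q_S(\z)$ are at most $K\|\z_{-S}\|$.
\item[(P3)] There is not both a right buyer and a left buyer at $\z$.
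\end{description}
An \emph{idle rule} for $(p,q)$ is a real function $h$ on the profiles with no buyer
such that, at each of them,
\begin{equation}\label{eq:idle}
h(\z)=0\quad\text{or}\quad h(\z)\ge\max_{i\in A}p_i(\z)
\quad\text{or}\quad h(\z)\le-\max_{i\in A}q_i(\z).
\end{equation}
\end{definition}

No continuity, symmetry or monotonicity in the reports is required.
Section~\ref{sec:generate} shows how to generate all price systems.

\begin{mechanism}[Price mechanism]\label{mech:price}
The parameters are an agent $t$, a finite constant $K$ and, for each $c\in\R$, a price
system with bound $K$ and an idle rule for it. On input $\x$, use the data $(p,q,h)$
belonging to $c=x_t$, and output $\{x_t,x_t+y\}$, where $y$ is found as follows.
\begin{enumerate}
\item Start with $S=A$. While some $i\in S$ has $2z_i\le p_S(\z)$, delete one such $i$.
If $S$ ends nonempty, set $y=\max\{R(\z),p_S(\z)\}$ and stop.
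\item Restart with $S=A$. While some $i\in S$ has $-2z_i\le q_S(\z)$, delete one such $i$.
If $S$ ends nonempty, set $y=-\max\{L(\z),q_S(\z)\}$ and stop.
\item Set $y=h(\z)$.
\end{enumerate}
\end{mechanism}

If a right buyer $B$ is contained in the current set $S$, then
$p_S(\z)\le p_B(\z)<2z_i$ for $i\in B$, so no member of $B$ is deleted. Hence, whenever
a right buyer exists, Step 1 ends with the largest one, and by (P1) this buyer has the
lowest price. The same applies to Step 2. By (P3) the order of the two steps is
immaterial, so arguments about the right side also apply to the left.

\begin{theorem}\label{thm:main}
For $n\ge4$, a mechanism is nice if and only if it is an extreme mechanism or a price
mechanism. For $n\ge3$, the nice mechanisms with a dictator are exactly the price
mechanisms. Every price mechanism is group strategy-proof and has ratio at most
$(n-1)(1+K/2)$.
\end{theorem}

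The proof uses six lemmas. For a coalition $S$ and fixed $\x_{-S}$, the \emph{image set}
$I_S$ is the union of the sets $f(\x'_S,\x_{-S})$ over all reports $\x'_S$.

\begin{lemma}[\cite{LSWZ}]\label{lem:image}
Let $f$ be strategy-proof. If all members of $S$ report $y$, the distance from $y$ to
the output equals the distance from $y$ to $I_S$. The set $I_S$ is closed.
\end{lemma}

\begin{proof}
Start from any reports of $S$ and change them to $y$ one at a time. By
strategy-proofness for an agent located at $y$, no change increases the distance from
$y$ to the output. The final output is contained in $I_S$, which gives the equality.
If $y$ is in the closure of $I_S$, this distance is $0$, and so $y\in I_S$. \qed
\end{proof}

We use three consequences repeatedly. Agents at a common location cannot gain by a
joint deviation. Moving agents onto a facility keeps a facility there. Finally, call
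a component of $\R\setminus I_S$ a \emph{gap}. If $S$ reports a point of a gap close
enough to an endpoint, then that endpoint receives a facility.

\begin{lemma}[{\cite[Theorem 3.2 of the arXiv version]{FT}}]\label{lem:FT}
Consider a nice mechanism for three agents. For each strict ordering of the agents,
either the middle agent is served on all profiles with that ordering, or the output is
$\{\min\x,\max\x\}$ on all of them. All orderings of the first kind have the same
middle agent.
\end{lemma}

Let $f$ be nice and let $(P,B,Q)$ be an ordered partition of $N$ into three coalitions.
Treating each coalition as one agent gives a three-agent mechanism. It is
strategy-proof by Lemma~\ref{lem:image}, and its ratio is at most $n$ times that of
$f$. So on the profiles $(y_1{:}P,y_2{:}B,y_3{:}Q)$ with $y_1<y_2<y_3$, either $B$ is
always served or the output is always $\{y_1,y_3\}$. In the first case we call
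$(P,B,Q)$ \emph{central}. Two central orderings of the same partition have the same
middle coalition.

The next lemma is due to \cite{FT} for $n\ge5$. Appendix~\ref{app} gives a proof that
includes $n=4$.

\begin{lemma}\label{lem:dich}
For $n\ge4$, every nice mechanism is extreme or has a dictator.
\end{lemma}

In the next three lemmas, $f$ is a nice mechanism with dictator $t$ and ratio at most
$\rho$. Fix the dictator's report and take it as the origin. The output then has the
form $\{0,g(\z)\}$. The first of these lemmas is the dictator case of
\cite[Theorem 1]{LLZ}. We repeat its argument to show that $n\ge3$ suffices and that
scale-freeness plays no role.

\begin{lemma}[\cite{LLZ}]\label{lem:outside}
If $g(\z)>0$, then $g(\z)\ge R(\z)$. If $g(\z)<0$, then $g(\z)\le-L(\z)$.
\end{lemma}

\begin{proof}
Suppose that $0<g(\z)<z_r$ for some agent $r$. Moving $B=A\setminus\{r\}$ to $g(\z)$
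keeps a facility there, so $(\{t\},B,\{r\})$ is central. But $(B,\{t\},\{r\})$ is also
central, because $t$ is a dictator. This is a contradiction. The other side is
symmetric. \qed
\end{proof}

Define the \emph{canonical prices} of $f$ from the image set for the reports $\z_{-S}$:
\[
p_S(\z)=\inf\{y>0: y\in I_S\},\qquad q_S(\z)=\inf\{y>0:-y\in I_S\}.
\]
They satisfy (P1), since $I_S\subseteq I_T$ when $S\subseteq T$. We state the next two
lemmas for the right side. Their mirror images hold as well.

\begin{lemma}\label{lem:ray}
The canonical prices satisfy $R(\z_{-S})\le p_S(\z)\le2\rho n\|\z_{-S}\|$. If all members
of $S$ report $r>p_S(\z)/2$, the second facility is at $\max\{r,p_S(\z)\}$.
\end{lemma}

\begin{proof}
When $S$ reports $r$, facilities at $0$ and $r$ cost at most $n\|\z_{-S}\|$. Hence every
$r$ is within $\rho n\|\z_{-S}\|$ of $I_S$. In particular $I_S$ has positive elements,
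and $\pi=p_S(\z)$ is finite. The point $\pi/2$ is at distance $\pi/2$ from $I_S$, which
gives the upper bound. The lower bound follows from Lemma~\ref{lem:outside}.

No gap has a positive left endpoint $a$. Otherwise a report slightly above $a$ would
put the second facility at $a$, contrary to Lemma~\ref{lem:outside}. So the positive
elements of $I_S$ are exactly the positive elements of $[\pi,\infty)$. For $r>\pi/2$,
the unique point of $I_S$ nearest to $r$ is therefore $\max\{r,\pi\}$, and
Lemma~\ref{lem:image} applies. \qed
\end{proof}

The last lemma removes the requirement that the members of $S$ report the same point.

\begin{lemma}\label{lem:buyer}
If $S$ is a right buyer at $\z$ for the canonical prices, then
$g(\z)=\max\{R(\z),p_S(\z)\}$.
\end{lemma}

\begin{proof}
Put $\pi=p_S(\z)$ and label the members of $S$ so that $\pi/2<z_1\le\dots\le z_k$. First
let all of them report $z_1$. By Lemma~\ref{lem:ray}, the second facility is at
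$\max\{z_1,\pi\}$. Now move agents $2,\dots,k$, in this order, to their locations in
$\z$. We claim that after agent $j$ has moved, the facility is at $\max\{z_j,\pi\}$.

Let $a$ be the canonical right price of $\{j\}$ just before she moves. The reports
outside $S$ are unchanged, so $a\ge\pi$ by (P1). The current facility is positive and
belongs to her image set, so by induction
\[
\pi\le a\le\max\{z_{j-1},\pi\}\le\max\{z_j,\pi\}<2z_j.
\]
By Lemma~\ref{lem:ray}, her move puts the facility at $\max\{z_j,a\}=\max\{z_j,\pi\}$.
This proves the claim. Finally, $\max\{z_k,\pi\}=\max\{R(\z),\pi\}$ because
$\pi\ge R(\z_{-S})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Extreme mechanisms are nice. By Lemma~\ref{lem:dich}, it remains to prove the assertions
about dictators and price mechanisms.

\smallskip\noindent\emph{Necessity.}
Let $f$ be nice with dictator $t$ and ratio at most $\rho$. For each report of $t$, take
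the canonical prices. They satisfy (P1), and by Lemma~\ref{lem:ray} they satisfy (P2)
with $K=2\rho n$. By Lemma~\ref{lem:buyer}, a right buyer forces $g(\z)>0$ and a left
buyer forces $g(\z)<0$. This gives (P3). The same lemma shows that $f$ agrees with
Mechanism~\ref{mech:price} whenever a buyer exists. On the other profiles put $h=g$.
Since $g(\z)$ belongs to the image set of every $i\in A$, condition \eqref{eq:idle}
holds.

\smallskip\noindent\emph{Group strategy-proofness.}
Consider any price mechanism, and suppose that all members of a coalition $C$ gain by a
deviation. The dictator pays nothing, so $t\notin C$ and the data $(p,q,h)$ do not
change. Let $\z$ be the true relative profile, let $\z'$ be the reported one, and let $y'$
be the second facility at $\z'$. Each $i\in C$ is strictly closer to $y'$ than to $0$.
By symmetry we may assume that
\[
0<y'<2z_i\qquad\text{for all }i\in C.
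\]
We claim that $y'\ge R(\z')$, and that $\z$ has a right buyer with price at most $y'$.
Since $y'>0$, it was set in Step 1 or Step 3.
\begin{itemize}
\item Case 1: Step 1 ended with a buyer $S$ at $\z'$. Then
$y'=\max\{R(\z'),p_S(\z')\}$, and
\[
p_{S\cup C}(\z)=p_{S\cup C}(\z')\le p_S(\z')\le y'.
\]
For $i\in S\setminus C$ we have $p_S(\z')<2z'_i=2z_i$, and for $i\in C$ we have
$y'<2z_i$. So $S\cup C$ is the required buyer.
\item Case 2: $\z'$ has no buyer. By \eqref{eq:idle}, $y'\ge p_i(\z')\ge2z'_i$ for every
$i\in A$, and so $y'\ge R(\z')$. For $i\in C$ we have
$p_C(\z)=p_C(\z')\le p_i(\z')\le y'<2z_i$. So $C$ is the required buyer.
\end{itemize}
By the claim, the second facility at $\z$ is $y=\max\{R(\z),\pi\}$ for some $\pi\le y'$.
If $y\le y'$, then $z_i\le y\le y'$ for all $i\in C$, and nobody gains. If $y>y'$, then
$y=R(\z)>R(\z')$. In that case an agent located at $y$ has changed her report. She
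belongs to $C$ but was already served, which is again a contradiction.

\smallskip\noindent\emph{Approximation ratio.}
Put $W=\OPT(\x)$. Every agent in the dictator's cluster pays at most $W$. Suppose that
the other cluster $\beta$ is nonempty and, by symmetry, lies on the right. By (P2),
$p_\beta(\z)\le KW$. If $\beta$ is not a right buyer, some member has $z_i\le KW/2$, and
so every member pays at most $KW/2+W$. If $\beta$ is a right buyer, the second facility
is at $\max\{R(\z),\pi\}$ with $\pi\le KW$. A member of $\beta$ then pays at most $W$ if
$R(\z)\ge\pi$, and at most $\pi/2$ otherwise. Summing over the $n-1$ agents other than
$t$ gives the bound. \qed
\end{proof}

\begin{corollary}
For $n\ge4$, every nice mechanism is group strategy-proof.
\end{corollary}

\section{Two-Facility Game with Prediction}

A mechanism with prediction assigns a deterministic strategy-proof mechanism
$f_{\tilde\x}$ to each predicted profile $\tilde\x\in\R^n$. It is \emph{$\rho$-robust} if
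every $f_{\tilde\x}$ has ratio at most $\rho$. It is \emph{$\gamma$-consistent} if
$\SC(f_{\x},\x)\le\gamma\,\OPT(\x)$ for every $\x$. Let $\Gamma(\rho)$ be the infimum of
the consistencies of $\rho$-robust mechanisms.

Throughout this section $n\ge6$. Robustness below $n-2$ is then impossible \cite{FT}. Put
\[
\gamma_n=1+\frac{\lfloor(n-4)^2/4\rfloor}{n-4}=
\begin{cases}
\frac n4&\text{if $n$ is even},\\[2pt]
\frac n4-\frac1{4(n-4)}&\text{if $n$ is odd}.
\end{cases}
\]

\begin{theorem}\label{thm:pred}
Let $n\ge6$.
\begin{enumerate}
\item[(a)] If $n-2\le\rho<n-1$, then $\Gamma(\rho)=n-2$.
\item[(b)] For every $s\ge1$,
\[
\left|\Gamma(n-2+s)-\frac{n}{2\min\{s,2\}}\right|\le1.
\]
\item[(c)] For every finite $\rho\ge n-2$ we have $\Gamma(\rho)\ge\gamma_n$. Consistency
$\gamma_n$ is attained with robustness $\rho_n=n+O(1/n)$. For even $n\ge12$ one can take
$\rho_n=n+12/(n-4)$.
\end{enumerate}
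\end{theorem}

For even $n$, the lower bound in (c) is that of \cite{LLZ}. The proof there also asserts
the constant $n/4$ for odd $n$. Part (c) shows that it must be lowered slightly, which
does not affect their $\Omega(n)$ conclusion.

The lower bounds in (a) and (b) come from the fact that a small ratio forces high prices.

\begin{lemma}\label{lem:high}
Let $f$ be nice with dictator $t$ and ratio at most $n-2+s$. Then $s\ge1$. If
$z_\ell=-u<0$, the canonical prices satisfy $p_{A\setminus\{\ell\}}(\z)\ge2u/s$.
\end{lemma}

\begin{proof}
Put $\pi=p_{A\setminus\{\ell\}}(\z)$ and place the $n-2$ agents of $A\setminus\{\ell\}$ at
$r>\pi/2$. By Lemma~\ref{lem:ray}, the social cost is $u+(n-2)\max\{\pi-r,0\}$. The
solutions $\{0,r\}$ and $\{-u,r\}$ show that $\OPT\le\min\{u,r\}$. Letting $r$ decrease
to $\pi/2$ gives
\[
u+(n-2)\frac\pi2\le(n-2+s)\min\Big\{u,\frac\pi2\Big\}.
\]
The left side is positive and is at least $(n-1)\min\{u,\pi/2\}$, so $s\ge1$. Bounding
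the minimum by $\pi/2$ gives $u\le s\pi/2$. \qed
\end{proof}

For the upper bounds we charge small coalitions more on one side, which allows lower
prices on the other. Fix $s\ge1$. Let $L_k(\z)$ be the $k$-th largest of the numbers
$\max\{-z_i,0\}$, or $0$ if $\z$ has fewer than $k$ coordinates. Define
\[
\theta_k=\max\Big\{1,\frac sk\Big\},\qquad
\lambda(\z)=\max_{k\ge1}\frac{L_k(\z)}{\theta_k},\qquad
\sigma(s)=\sum_{k\ge1}(\theta_k-1).
\]
Consider the prices
\[
p_S(\z)=2\lambda(\z_{-S}),\qquad q_S(\z)=2\theta_{|S|}R(\z_{-S}).
\]
They satisfy (P1), and (P2) with $K=2s$. Deleting positive coordinates does not change
$\lambda$, so a right buyer exists exactly when $\lambda(\z)<R(\z)$, and its price is
$2\lambda(\z)$. A left buyer of size $k$ implies $L_k(\z)>\theta_kR(\z)$, and hence
$\lambda(\z)>R(\z)$. So (P3) holds too. Let $M_{t,s}$ be the price mechanism with dictator
$t$, these prices and $h=0$. Let $M'_{t,s}$ be its mirror image.

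\begin{mechanism}\label{mech:pred}
Given $s\ge1$ and a prediction $\tilde\x$, choose among the $2n$ mechanisms $M_{t,s}$ and
$M'_{t,s}$, for $t\in N$, one with the least social cost on $\tilde\x$. Break ties in a
fixed order. Apply the chosen mechanism to the reports.
\end{mechanism}

\begin{lemma}\label{lem:upper}
Mechanism~\ref{mech:pred} is group strategy-proof, $(n-1+\sigma(s))$-robust and
$\max\{\gamma_n,1+\frac n{2s}\}$-consistent.
\end{lemma}

\begin{proof}
The choice does not depend on the reports, so Theorem~\ref{thm:main} gives group
strategy-proofness. We omit the argument $\z$ below. Under $M_{t,s}$, an agent with
$z_i>0$ pays
\begin{equation}\label{eq:right}
\min\{z_i,\,Y-z_i\},\qquad\text{where }Y=\max\{R,2\lambda\}.
\end{equation}
Indeed, if $\lambda<R$, the second facility is at $Y$. Otherwise she pays $z_i$, and
$Y\ge2z_i$.

\smallskip\noindent\emph{Robustness.}
It suffices to bound the ratio of $M_{t,s}$. Put $W=\OPT(\x)$. The dictator pays $0$ and
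the other members of her cluster pay at most $W$. Let $\beta$ be the other cluster.

If $\beta$ is on the right, then $\lambda\le L\le W$. By \eqref{eq:right}, a member of
$\beta$ pays at most $R-z_i\le W$ when $Y=R$, and at most $Y/2=\lambda\le W$ otherwise.

If $\beta$ is on the left, then $R\le W$. Consider its $k$-th member from the left. If
$L_k\le\theta_kR$, she pays at most $\theta_kW$. Otherwise the first $k$ members form a
left buyer, and the second facility is at $-\max\{L,\pi\}$ with $\pi\le2\theta_kR$. She
then pays at most $W$ if $L\ge\pi$, and at most $\pi/2\le\theta_kW$ otherwise. In all
cases the total is at most $(n-1+\sigma(s))W$.

\smallskip\noindent\emph{Consistency.}
We may assume $\OPT(\x)>0$. Taking medians of the clusters, choose an optimal solution
consisting of two distinct agent locations. Translate them to $x_t=0$ and $x_{t'}=D>0$.
Let $\alpha$ and $\beta$ be their clusters, with sizes $a$ and $b$ and optimal costs
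$W_\alpha$ and $W_\beta$. Let $E$ and $E'$ be the amounts by which the social costs of
$M_{t,s}$ and $M'_{t',s}$ exceed $\OPT(\x)=W_\alpha+W_\beta$.

Under $M_{t,s}$, no member of $\alpha$ pays more than in the optimum. A member of $\beta$
pays at most $D$ more, and by \eqref{eq:right} also at most $Y-D$ more. In particular
$E\le bD$, and symmetrically $E'\le aD$.

If $Y=R$, then $Y-D\le W_\beta$, and a rightmost agent pays $Y-D$ less than in the
optimum. Hence $E\le(b-2)(Y-D)$, and so
\begin{equation}\label{eq:first}
E\le\max\{b-2,0\}\,W_\beta.
\end{equation}
Otherwise $Y=2\lambda$. All agents left of $0$ are in $\alpha$, so $kL_k\le W_\alpha$ for
every $k$. Thus $\lambda\le W_\alpha/s$, and
\begin{equation}\label{eq:second}
E\le b\,(2W_\alpha/s-D).
\end{equation}
Likewise $E'$ satisfies the mirror image of \eqref{eq:first} or of \eqref{eq:second}.
\begin{itemize}
\item Case 1: \eqref{eq:second} or its mirror image holds, say the former. Then
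\[
\min\{E,E'\}\le\frac{aE+bE'}n\le\frac{2ab}{ns}W_\alpha\le\frac n{2s}\OPT(\x).
\]
\item Case 2: \eqref{eq:first} and its mirror image both hold. If $a\le2$ or $b\le2$, then
$\min\{E,E'\}\le0$. Otherwise
\[
\min\{E,E'\}\le\frac{(a-2)E+(b-2)E'}{n-4}
\le\frac{(a-2)(b-2)}{n-4}\OPT(\x)\le(\gamma_n-1)\OPT(\x).
\]
\end{itemize}
With a correct prediction, Mechanism~\ref{mech:pred} costs at most
$\OPT(\x)+\min\{E,E'\}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pred}]
(a) By Lemmas~\ref{lem:dich} and~\ref{lem:high}, every $f_{\tilde\x}$ is extreme. With one
agent at $0$, $n-2$ agents at $1$ and one at $2$, its cost is $n-2$ and the optimum is
$1$. The leftmost-rightmost mechanism gives the matching upper bound.

\smallskip
(c) We use an unbalanced version of the profile in \cite{LLZ}. Let $a=\lfloor n/2\rfloor$,
$b=\lceil n/2\rceil$, $u=b-2$, $v=a-2$ and $D=2n^2$. Let $\x$ have one agent at $-u$,
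$a-1$ agents at $0$, $b-1$ agents at $D$ and one at $D+v$. Then $\OPT(\x)\le u+v=n-4$.

We may assume that $f_\x$ costs less than $D/2$ on $\x$. Then there is a facility on each
side of $D/2$, and every agent uses the one on her own side. By Lemmas~\ref{lem:dich}
and~\ref{lem:outside}, some facility is at most $-u$ or at least $D+v$. Accordingly, the
cost is at least $(a-1)u+v$ or at least $u+(b-1)v$. Both numbers equal
\[
n-4+(a-2)(b-2)=\gamma_n(n-4).
\]

For the upper bound, apply Lemma~\ref{lem:upper} with
$s=s_n=n/(2(\gamma_n-1))$, and put $\rho_n=n-1+\sigma(s_n)$. We have
$2<s_n=2+O(1/n)$, and $\sigma(s)=3s/2-2$ on $[2,3]$. Hence $\rho_n=n+O(1/n)$. For even
$n\ge12$ we have $s_n=2+8/(n-4)\le3$, which gives the stated value.

\smallskip
(b) First let $1\le s\le2$. Then $\sigma(s)=s-1$, and Lemma~\ref{lem:upper} gives
$\Gamma(n-2+s)\le1+n/(2s)$.

For the lower bound put $k=\lfloor(n-1)/2\rfloor$. Let $\x$ have one agent $\ell$ at $-s$,
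$k$ agents at $0$ and $n-1-k\ge k$ agents at $1$. Then $\OPT(\x)\le s$. Suppose that $f_\x$
has ratio at most $n-2+s$.
\begin{itemize}
\item Case 1: $f_\x$ is extreme, or its dictator is at $-s$ or $1$. By
Lemma~\ref{lem:outside}, no facility lies in $(-s,1)$. Each agent at $0$ pays at least $1$.
\item Case 2: its dictator is at $0$. If the second facility is positive, it is at least
$p_{A\setminus\{\ell\}}(\z)$, which is at least $2$ by Lemma~\ref{lem:high}. So each agent
at $1$ pays $1$.
\end{itemize}
The consistency is therefore at least $k/s\ge n/(2s)-1$.

Finally, if $s>2$, then $n/4-1\le\gamma_n\le\Gamma(n-2+s)\le\Gamma(n)\le1+n/4$. \qed
\end{proof}

\section{Strategy-Proof Mechanisms}

Earlier mechanisms with a dictator have simple prices. The mechanism of \cite{LSWZ} has
$p_S=2L(\z_{-S})$, $q_S=2R(\z_{-S})$ and $h=2L(\z)$. Mechanism 2 of \cite{LLZ}, with
parameters $a\in(0,1)$ and $k\ge2$, has
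\[
p_S=\frac{(1-a)k}{a}L(\z_{-S}),\qquad q_S=\frac{ak}{1-a}R(\z_{-S}).
\]

Condition \eqref{eq:idle} says that even a facility which nobody uses cannot be placed
freely. This calls for a correction to Mechanism 3 of \cite{LLZ}. After the profile is
scaled to span $[0,1]$, that mechanism allows any second facility outside $[-1,2]$ when
$x_t\in(\varepsilon,1-\varepsilon)$. Take $\varepsilon=1/10$ and always choose the point
$3$. If the dictator is at $1/2$, one agent is at $3$ and the rest are at $0$, the output
is $\{1/2,9\}$. The agent at $3$ obtains $\{1/2,3\}$ by reporting $1$. So not all the
permitted choices are strategy-proof.

We now supplement Theorem~\ref{thm:main} in three ways.

\subsection{Extension 1: Generating All Price Systems}\label{sec:generate}

Conditions (P1)--(P3) need not be solved simultaneously. The prices can be chosen one
coalition at a time, and no choice leads to a dead end. Fix $K\ge1$. In each stage
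below, process the coalitions in order of decreasing size, and make a separate choice
for every $\z_{-S}$. An empty maximum is $0$.
\begin{enumerate}
\item Choose any right prices with
\[
\max\Big\{\frac{L(\z_{-S})}K,\ \max_{T\supsetneq S}p_T(\z)\Big\}
\le p_S(\z)\le K\|\z_{-S}\|.
\]
\item Let $b_S(\z)$ be the supremum of $0$ and of the numbers $2\min_{i\in S}(-z'_i)$, over
all $\z'$ that agree with $\z$ outside $S$ and have a right buyer. Choose any left prices
with
\[
\max\Big\{b_S(\z),\ \max_{T\supsetneq S}q_T(\z)\Big\}\le q_S(\z)\le4K\|\z_{-S}\|.
\]
\end{enumerate}

\begin{theorem}
Whatever the earlier choices, each interval in this construction is nonempty, and the
result is a price system with bound $4K$. Every price system with bound $K$ is obtained
in this way.
\end{theorem}

\begin{proof}
All the bounds depend only on $\z_{-S}$, and $\|\z_{-T}\|\le\|\z_{-S}\|$ for
$T\supseteq S$. So for nonemptiness we only need $b_S(\z)\le4K\|\z_{-S}\|$. Let $\z'$ be as
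in stage 2, with right buyer $B$. We may assume $z'_i<0$ for all $i\in S$. Then
\[
\min_{i\in S}(-z'_i)\le L(\z')=L(\z'_{-B})\le Kp_B(\z')<2KR(\z')=2KR(\z_{-S}),
\]
as required. Conditions (P1) and (P2) hold by construction. Condition (P3) is equivalent
to $q_S\ge b_S$ for all $S$.

For the converse, it remains to check that a price system with bound $K$ has
$p_S(\z)\ge L(\z_{-S})/K$. Let $\ell\in A\setminus S$ have $z_\ell=-u<0$, and move
$A\setminus\{\ell\}$ to any $r>p_S(\z)/2$. By (P1) this coalition is a right buyer. By (P3),
$\{\ell\}$ is then not a left buyer, so $2u\le Kr$ by (P2). Hence $p_S(\z)\ge4u/K$. \qed
\end{proof}

\subsection{Extension 2: A Unique Normal Form}

Different price systems can define the same mechanism. Call a price system
\emph{normal} if, for all $\z$ and all coalitions $S\subseteq T$,
\begin{equation}\label{eq:normal}
p_T(\z)<2z_i\ \text{ for all }i\in T\setminus S
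\quad\Longrightarrow\quad p_S(\z)=\max\{p_T(\z),R(\z_{-S})\},
\end{equation}
and the mirror image holds for $q$.

\begin{theorem}
For $n\ge3$, a nice mechanism with dictator $t$ is represented, at each report of $t$, by
exactly one normal price system and idle rule.
\end{theorem}

\begin{proof}
We first show that the canonical prices are normal. Assume the premise of
\eqref{eq:normal}, and let $\pi$ be the maximum in its conclusion. By (P1) and
Lemma~\ref{lem:ray}, $p_S(\z)\ge\pi$. If $S$ moves to $r>\pi$, then $T$ is a right buyer,
and Lemma~\ref{lem:buyer} puts a facility at $r$. Hence $p_S(\z)\le\pi$.

Now let $(p,q,h)$ be any normal representation. Taking $T=S$ gives
$p_S(\z)\ge R(\z_{-S})$. So if $S$ reports $r>p_S(\z)$, Step 1 of the mechanism returns $r$.
Conversely, let $y>0$ be the second facility at a profile $\z'$ that agrees with $\z$
outside $S$. If it comes from the idle rule, then $y\ge p_i(\z')\ge p_S(\z)$ for $i\in S$.
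If it comes from a right buyer $B$, then \eqref{eq:normal} applies at $\z'$ to $T=S\cup B$,
and
\[
p_S(\z)=\max\{p_T(\z'),R(\z_{-S})\}\le\max\{p_B(\z'),R(\z')\}=y.
\]
Thus $p$ is canonical, and by symmetry so is $q$. The prices determine the domain of $h$,
and the mechanism determines its values. \qed
\end{proof}

\subsection{Extension 3: Three Agents}

For $n=3$, Fotakis and Tzamos \cite{FT} combined the leftmost-rightmost mechanism with
that of \cite{LSWZ} to obtain a nice mechanism that is neither extreme nor dictatorial.
Applied to arbitrary price mechanisms, their construction gives all the exceptions.

\begin{theorem}\label{thm:three}
For $n=3$, a mechanism is nice if and only if it is extreme, is a price mechanism, or is
obtained as follows. Take a price mechanism with dictator $t$, name the other agents $i$
and $k$, and change the output to $\{x_k,x_i\}$ on all profiles with $x_k<x_t<x_i$.
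\end{theorem}

\begin{proof}
Let $U=\{\x:x_i<x_t<x_k\}$ and $U'=\{\x:x_k<x_t<x_i\}$. Call a nice mechanism
\emph{$t$-regular} if it serves the extreme agents on all profiles outside $U\cup U'$. By
Lemma~\ref{lem:FT}, every nice mechanism is $t$-regular for some $t$, and a nice mechanism
with dictator $t$ is $t$-regular.

Let $f$ and $f'$ be $t$-regular. We claim that the mechanism equal to $f'$ on $U'$ and to
$f$ elsewhere is nice. Its ratio is clearly bounded. Consider two profiles that differ in
one report. If neither is in $U'$, it agrees with $f$ on both. If one is in $U'$, the other
is not in $U$ and its reports are not all equal, so it agrees with $f'$ on both. Hence it
is strategy-proof.

Taking $f'$ extreme shows that the mechanisms in the third family are nice. Conversely,
let $f$ be $t$-regular. By Lemma~\ref{lem:FT}, on each of $U$ and $U'$ it either always
serves $t$ or always serves the extremes. If it serves $t$ on neither, it is extreme. If it
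serves $t$ on both, $t$ is a dictator and Theorem~\ref{thm:main} applies. Otherwise we may
assume that it serves $t$ on $U$ only. Replace it on $U'$ by any price mechanism with
dictator $t$. The result is nice and has dictator $t$, so it is a price mechanism, and $f$
is obtained from it as stated. \qed
\end{proof}

\section{Conclusion}

We have described all nice mechanisms for the two-facility game on a line, for every
number of agents. Those with a dictator are elimination procedures with cross-monotone
prices, which answers the open question of \cite{LLZ}. For $n\ge6$, this description gives
the exact best consistency under bounded robustness. For robustness between $n-1$ and
$\rho_n$, we have determined the best consistency only up to an additive $1$, and its exact
value remains open.

\appendix
\section{Proving the Dichotomy for Four or More Agents}\label{app}

We prove Lemma~\ref{lem:dich}. Let $n\ge4$, and let $f$ be nice with ratio at most $\rho$.
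The plan of passing from three locations to general profiles is that of \cite{FT}, as is
the transfer of agents between coalitions in Step 3. Step 2 splits the middle coalition
using only four groups of agents, which is why $n\ge4$ suffices.

\paragraph{Step 1: if no ordered partition is central, then $f$ is extreme.}
No facility ever lies strictly between $\min\x$ and $\max\x$. Otherwise we could move onto
it all agents except one leftmost and one rightmost agent, and obtain a central partition.

We prove $\min\x\in f(\x)$ by induction on the number of occupied locations. This is clear
for at most two. Otherwise let $y_1<y_2$ be the two smallest, and let $S$ be the set of
agents at $y_1$. By induction, $S$ obtains a facility at $y_2$ by reporting $y_2$. If
$y_1\notin I_S$, then $y_1$ lies in a gap with right endpoint $b\le y_2<\max\x$. A report
slightly below $b$ then produces a facility strictly between the extremes, which is
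impossible. So $y_1\in I_S$, and $y_1\in f(\x)$ by Lemma~\ref{lem:image}. The maximum is
symmetric.

From now on, let $(P,B,Q)$ be central with $|B|$ as small as possible.

\paragraph{Step 2: $B$ has one member.}
Suppose that $B$ splits into coalitions $B_1$ and $B_2$. By minimality, neither
$(P\cup B_1,B_2,Q)$ nor $(P,B_1,B_2\cup Q)$ is central. For $0<v\le w$, consider
\[
\x(v,w)=(-1{:}P,\ 0{:}B_1,\ v{:}B_2,\ w{:}Q).
\]
Coalition $P$ can obtain a facility at $0$ by reporting $0$, so by Lemma~\ref{lem:image}
there is a facility in $[-2,0]$. Coalition $Q$ can obtain a facility at $v$ by reporting
$v$, so there is a facility in $[v,2w-v]$. Thus exactly one facility is positive. Call it
$G(v,w)$. We have $G(v,w)\ge v$ and $G(v,v)=v$.

Let $J(w)$ be the image set of $B_2$ when the others report as in $\x(\cdot,w)$. It contains
$w$. Put $m(w)=\inf(J(w)\cap(0,\infty))$. No gap of $J(w)$ has a left endpoint $a\in(0,w)$,
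since $v$ slightly above $a$ would give $G(v,w)=a<v$. Therefore $J(w)\cap(0,w]$ consists of
the positive points of $[m(w),w]$. By Lemma~\ref{lem:image},
\begin{equation}\label{eq:G}
G(v,w)=m(w)\qquad\text{whenever }m(w)/2<v\le m(w).
\end{equation}

There is a $w$ with $m(w)>0$. Indeed, $\OPT(\x(1,w))\le n$. For $w>1+\rho n$ we therefore
cannot have $G(1,w)=1$, as the members of $Q$ would pay too much. Hence $1\notin J(w)$ and
$m(w)>1$.

We claim that if $m=m(w)>0$, then $w'=3m/4$ satisfies $m(w')=w'$. Fix $v\in(m/2,w')$. The
image set of $Q$ in $\x(v,\cdot)$ contains $v$, and by \eqref{eq:G} it contains $m$. Suppose
that $w'$ lies in a gap $(a,b)$ of this set, so that $v\le a<b\le m$. For $w''$ slightly
below $b$ we have $G(v,w'')=b$. Since $b<2v$, the members of $B_2$ pay $b-v$ at $\x(v,w'')$.
By reporting $w''$ they would pay at most $w''-v$, contradicting Lemma~\ref{lem:image}. So
$w'$ is in the image set, and $G(v,w')=w'$. It follows that $v\notin J(w')$. This holds for
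all $v\in(m/2,w')$, and $J(w')\cap(0,w']$ is an interval containing $w'$. Hence $m(w')=w'$.

Iterating the claim gives a positive $w<1/(2\rho n)$ with $m(w)=w$. Put $v=3w/4$. By
\eqref{eq:G}, $G(v,w)=w$. Since $\OPT(\x(v,w))\le nw$, the members of $P$ pay less than $1/2$,
so the other facility is below $-1/2$. The members of $B_1$ therefore pay $w$. But $(P,B,Q)$
is central, so by reporting $v$ they obtain a facility at $v<w$. This contradicts
Lemma~\ref{lem:image}. Hence $B=\{t\}$ for some agent $t$.

\paragraph{Step 3: every ordered partition with middle coalition $\{t\}$ is central.}
Suppose that $(P,\{t\},Q)$ is central, $|P|\ge2$ and $i\in P$. Consider the profile
$(-1{:}P,\,0{:}\{t\},\,w{:}Q)$ with $w>\rho$. Its optimum is at most $1$. So one facility is at
$0$, the other is positive, and $i$ pays $1$. If $(P\setminus\{i\},\{t\},Q\cup\{i\})$ were not
central, she would obtain a facility at $-1$ by reporting $w$. Hence that partition is
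central. By symmetry, an agent can also be moved from $Q$ to $P$ when $|Q|\ge2$.

These moves connect all ordered splits of $N\setminus\{t\}$ into two coalitions. Indeed, they
are reversible, and any left coalition can be shrunk to a singleton. Since
$|N\setminus\{t\}|\ge3$, we can pass from $\{i\}$ to $\{j\}$ through $\{i,j\}$.

It follows that $t$ is served on every profile with three occupied locations in which she is
alone at her location. If she is in the middle, the ordering is central. If she is at an end,
it is not central, since central orderings of a partition share their middle coalition.

\paragraph{Step 4: $t$ is a dictator.}
Suppose that $x_t\notin f(\x)$. Then $x_t$ lies in a gap of her image set. Let $a$ be a finite
endpoint of this gap. At least three locations are occupied in $\x$, so some $j\ne t$ has
$x_j\ne a$. Let $t$ report a point $a'$ of the gap, so close to $a$ that $a$ receives a facility
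and
\[
(1+\rho)\,|a'-a|<|x_j-a|.
\]
Move all agents other than $t$ and $j$ to $a$. A facility remains at $a$, and by Step 3 the
other is at $a'$. Agent $j$ now pays more than $\rho|a'-a|$, whereas the solution $\{a,x_j\}$
costs at most $|a'-a|$. This contradicts the bound on the ratio and proves
Lemma~\ref{lem:dich}. \qed

\end{document}
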